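# Short proofs of the bias and variance properties of weighted estimators for individualized treatment rules

Claude

*Autonomous unpublished manuscript*

## Summary

Direct search for an individualized treatment rule needs an estimator of the mean outcome under each candidate. The theory for the estimators of Laber & Zhao (2015) consists of two lemmas. One identifies the centring of the outcome that minimizes variance for discrete treatments, and the other gives the bias and variance of a kernel estimator for continuous treatments. We derive each from a single identity. The first is proved as stated, under weaker hypotheses. The second is false as printed, and we prove a corrected version with the same $O(h^4)$ remainder and $O\{1/(nh)\}$ variance. The argument needs neither an outcome density nor a smooth treatment density. The two bounds on which it rests are necessary if the conclusions are to hold for all compactly supported kernels.

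**Some key words:** Conditional variance; Continuous treatment; Inverse probability weighting; Kernel smoothing; Treatment regime

## 1. Introduction

Many methods for learning treatment rules maximize an inverse probability weighted estimator of the mean outcome (e.g., Zhang et al., 2012; Zhao et al., 2012). Laber & Zhao (2015) grow decision trees in this way, centring the outcome to reduce variance and smoothing the weights when the treatment is continuous. Their paper has no result labelled a theorem. Its formal results are Lemmas 1 and 2, and we treat both, working from the author manuscript in PubMed Central.

Optimal centring is a control variate problem. A common solution is to expand the variance as a quadratic and minimize it (Greensmith et al., 2004; Gupta et al., 2024). Another is to verify that a residual is orthogonal to every perturbation, an idea familiar from augmented weighting (Robins et al., 1994) and used in a short argument for gradient estimators by Zhao et al. (2026, Lemma 4.1). Zhou et al. (2017, Theorem 2.2) give the binary case of the first lemma.

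For continuous treatments, the closest result is Theorem 1 of Kallus & Zhou (2018). They assume bounded outcomes and a differentiable treatment density, and expand the conditional density of the outcome to obtain the bias up to $o(h^2)$. Kallus & Uehara (2020), who also allow estimated nuisance functions, express the bias through the regression function and take the treatment density to be twice continuously differentiable. Ai et al. (2024) bound the bias by Fourier methods.

We give proofs with fewer ingredients. In the discrete case, the optimally centred variable is the residual of every competitor given the covariates and treatment, so no minimization is needed. In the continuous case, one substitution expresses both moments exactly as kernel averages of functions of one real variable. The variance bound then needs no expansion, and the bias needs one. Substitution followed by Taylor's formula is the classical method for kernel density estimators (Rosenblatt, 1956; Parzen, 1962), and the shifted rules used below resemble the shift interventions of Díaz Muñoz & van der Laan (2012).

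## 2. Centred and smoothed estimators

### 2·1. Set-up

The data are $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\mathcal A$ and outcome $Y\in\mathbb R$; $E_n$ denotes the sample average. Fix a rule $\pi:\mathbb R^p\to\mathcal A$ and a centring function $g:\mathbb R^p\to\mathbb R$. All functions are Borel measurable.

Conditional expectations given $(X,A)$ are computed from one fixed version of the conditional distribution of $Y$. We write $Q(x,a)=E(Y\mid X=x,A=a)$, taken to be finite wherever it is used, and $m(x)=Q\{x,\pi(x)\}$. A variable that is not square-integrable has infinite variance, and $0\times\infty=0$. Let $p(a\mid x)$ be the conditional mass function of $A$ in the discrete case and its conditional Lebesgue density in the continuous case.

**Assumption 1 (Positivity)**—For all $a$ and $x$, $p(a\mid x)>0$.

After a change of $p$ on a null set, this is implied by the bound $p(a\mid X)\ge\varepsilon$ of Laber & Zhao (2015).

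### 2·2. Optimal centring for discrete treatments

Let $\mathcal A$ be finite, and put

$$W=\frac{1_{A=\pi(X)}}{p\{\pi(X)\mid X\}},\qquad L_g(\pi)=W\{Y-g(X)\}.$$

Changing $g$ alters $L_g(\pi)$ only by a function of $(X,A)$, so it leaves the variance given $(X,A)$ untouched. The choice $g=m$ removes all other variation. Proofs of all three lemmas are in the Supplementary Material that follows § 4.

**Lemma 1**—*Under Assumption* 1, *every* $g$ *and* $\pi$ *satisfy* $\operatorname{var}\{L_g(\pi)\}\ge\operatorname{var}\{L_m(\pi)\}$.

This is Lemma 1 of Laber & Zhao (2015) without the restriction $p(a\mid X)\in[\varepsilon,1-\varepsilon]$. The proof uses only that $W$ is a function of $(X,A)$ that vanishes when $A\ne\pi(X)$. It therefore applies equally when the treatment probabilities in $W$ are misspecified.

### 2·3. Bias and variance for continuous treatments

Now let $\mathcal A=(0,1)$. Let $\kappa$ be a symmetric integrable function, possibly signed, with $\int\kappa(u)\,du=1$, and write $\mu_2=\int u^2\kappa(u)\,du$. Let $f:(0,1)\to\mathbb R$ be one-to-one and differentiable. We take $f$ to be increasing, since a decreasing $f$ would reverse the sign of the weights. For a bandwidth $h>0$, the estimator of Laber & Zhao (2015) is $\hat C_g(\nu_{\pi,h})=E_n(L)$, where

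$$L=\{Y-g(X)\}\frac{\nu_{\pi,h}(A\mid X)}{p(A\mid X)},\qquad \nu_{\pi,h}(a\mid x)=\kappa\left[\frac{f(a)-f\{\pi(x)\}}{h}\right]\frac{f'(a)}{h}.$$

Smoothing averages over the shifted rules $\pi_t(x)=f^{-1}[f\{\pi(x)\}+t]$. For a function $V$ of $(X,A,Y)$, write

$$E^{\pi_t}(V)=E[E\{V\mid X,A=\pi_t(X)\}].$$

The inner expectation is set to zero if $f\{\pi(X)\}+t$ lies outside the range of $f$, so $f$ need not be onto. Define

$$Z(t)=E\{Y-g(X)\mid X,A=\pi_t(X)\},\qquad G(t)=E\{Z(t)\},\qquad S(t)=E^{\pi_t}\left[\frac{\{Y-g(X)\}^2f'(A)}{p(A\mid X)}\right].$$

The target of estimation is $G(0)=E\{m(X)-g(X)\}$. We show in § S2 that

$$hE(L^2)=\int\kappa^2(u)S(hu)\,du,\qquad E(L)=\int\kappa(u)G(hu)\,du,\tag{1}$$

the first always and the second whenever $L$ is integrable. To obtain rates, conditions beyond positivity are unavoidable; see § 3. The following are to hold for some $\delta>0$.

**Assumption 2 (Smoothness)**—With probability 1, $Z$ is four times differentiable on $[-\delta,\delta]$, and $|Z|$, $|Z''|$ and $|Z^{(4)}|$ are bounded there by an integrable random variable $D$.

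**Assumption 3 (Moments)**—The kernel is square-integrable, and

$$M=\int\kappa^2(u)\sup_{|t|\le\delta|u|}S(t)\,du<\infty.$$

If $\kappa$ does not have compact support, then also $\int u^4|\kappa(u)|\,du<\infty$ and $\sup_tE|Z(t)|/(1+t^4)<\infty$.

For a square-integrable kernel of compact support, Assumption 3 asks only that $S$ be bounded near zero.

**Lemma 2**—*Let Assumptions* 1–3 *hold and put* $b=E\{Z''(0)\}$. *Then, as* $h\to0$,

$$E\{\hat C_g(\nu_{\pi,h})\}=G(0)+\frac{h^2}{2}\mu_2b+O(h^4),\tag{2}$$

*and* $\operatorname{var}\{\hat C_g(\nu_{\pi,h})\}\le M/(nh)$ *for all* $n$ *and all* $h\le\delta$.

When $f$ and $Q(x,\cdot)$ are twice differentiable and $f'>0$, the chain rule gives

$$Z''(0)=\left[\frac{1}{f'(a)^2}\frac{\partial^2Q(X,a)}{\partial a^2}-\frac{f''(a)}{f'(a)^3}\frac{\partial Q(X,a)}{\partial a}\right]_{a=\pi(X)}.\tag{3}$$

For $f(a)=a-1/2$, the choice made by Laber & Zhao (2015) in deriving their bandwidth, the $h^2$ term in (2) is exactly the one they print. For general $f$, their $\partial^2Q/\partial a^2$ must be replaced by (3).

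If $S$ is also continuous at zero, dominated convergence in (1) shows that the mean squared error is

$$\frac{h^4}{4}\mu_2^2b^2+\frac{S(0)}{nh}\int\kappa^2(u)\,du+O(h^6)+o\{1/(nh)\}.$$

For $b\ne0$ and $S(0)>0$, the sum of the two leading terms is smallest at

$$h=\left\{\frac{S(0)\int\kappa^2(u)\,du}{n\mu_2^2b^2}\right\}^{1/5}.$$

This has the form found by Kallus & Zhou (2018, Theorem 2). The bandwidth printed by Laber & Zhao (2015) has the same order in $n$ but a different constant.

### 2·4. Necessary conditions

For a real number $b$, define

$$R(t)=\{G(t)+G(-t)\}/2-G(0)-bt^2/2.$$

For compactly supported kernels, the proof of Lemma 2 uses Assumptions 2 and 3 only to obtain $R(t)=O(t^4)$ and $S(t)=O(1)$ near zero. Apart from null sets, neither bound can be weakened. Let $\mathcal K$ be the set of symmetric probability densities supported in $[-1,1]$.

**Lemma 3**—*Let Assumption* 1 *hold, let* $E^{\pi_t}|Y-g(X)|$ *be bounded for* $|t|\le\delta$, *and fix* $b\in\mathbb R$.

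(i) *Expansion* (2) *holds for every* $\kappa\in\mathcal K$ *if and only if* $R(t)/t^4$ *is essentially bounded near zero.*

(ii) *The variance of* $\hat C_g(\nu_{\pi,h})$ *is* $O\{1/(nh)\}$ *for every square-integrable* $\kappa\in\mathcal K$ *if and only if* $S$ *is essentially bounded near zero.*

This result is not needed for Lemmas 1 and 2. It shows that, within its setting, the short argument covers every distribution for which the conclusions hold for all kernels.

## 3. Counterexamples

### 3·1. Preliminaries

Lemma 2 of Laber & Zhao (2015) assumes only that $p(a\mid X)\ge\varepsilon$ and that the kernel is symmetric with unit integral. It asserts that the variance is $O\{1/(nh)\}$ and that

$$E\{\hat C_g(\nu_{\pi,h})\}=\frac{h^2}{2}\mu_2E\left\{\left.\frac{\partial^2Q(X,a)}{\partial a^2}\right|_{a=\pi(X)}\right\}+O(h^4).\tag{4}$$

In all four examples below, $X$ and $A$ are independent and uniform on $(0,1)$, $g=0$, $\kappa$ is the uniform density on $[-1,1]$, and $f(a)=\log\{a/(1-a)\}$. The printed hypotheses hold, $\mu_2=1/3$, and the moments can be read from (1).

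### 3·2. Bias

First let $Y=1$ and $\pi=1/2$. The left-hand side of (4) equals 1, whereas the right-hand side is $O(h^4)$. The omission of $G(0)$ is presumably typographical, so in the next two examples we read (4) as a formula for the bias. In both it predicts $O(h^4)$.

Let $Y=A$ and $\pi=1/4$. Then $G(t)=e^t/(3+e^t)$ and $G''(0)=3/32$, so the bias is $h^2/64+O(h^4)$. Hence the correction (3) is needed.

Let $Y=|f(A)|^3$ and $\pi=1/2$. Then $Q$ is twice continuously differentiable in $a$, with second derivative zero at $1/2$. However, $G(t)=|t|^3$, so the bias is exactly $h^3/4$. Hence the existence of the derivative in (4) does not suffice.

### 3·3. Variance

Let $Y=1$ and $\pi(X)=X$. Since $f'(a)=2+2\cosh f(a)$ and $\cosh(z+t)\ge e^{-|t|}\cosh z$,

$$S(t)\ge e^{-|t|}E\{f'(X)\}=e^{-|t|}\int_0^1\frac{dx}{x(1-x)}=\infty.$$

The variance is therefore infinite for every $n$ and $h$, although the outcome is constant.

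## 4. Discussion

The proof of Lemma 1 is one identity followed by the law of total variance. It does not expand the variance in $g$, solve a first-order condition or use $E(W\mid X)=1$. The proof of Lemma 2 is one substitution followed by one application of Taylor's formula. Relative to Kallus & Zhou (2018), it dispenses with the outcome density and its derivatives, the derivative of the treatment density, and bounded outcomes. Our fourth derivative serves only to obtain the sharper $O(h^4)$ remainder. Because Taylor's bound is applied before averaging, no derivative is exchanged with an integral.

The tools are classical, and the simplification lies in the steps and hypotheses removed. We have not seen the supplement to Laber & Zhao (2015) or the appendices of Zhou et al. (2017), Kallus & Zhou (2018), Kallus & Uehara (2020) and Ai et al. (2024). Our comparisons are with the hypotheses and proof outlines in their main texts, and we cannot exclude that one of them contains an equally short argument, particularly for Lemma 1.

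## Supplementary Material

### S1. Proof of Lemma 1

We may suppose that $L_g=L_g(\pi)$ is square-integrable, as otherwise its variance is infinite. Since $W$ vanishes unless $A=\pi(X)$, we have $E(L_g\mid X,A)=W\{m(X)-g(X)\}$. Thus $L_m=L_g-E(L_g\mid X,A)$, and by the law of total variance

$$\operatorname{var}(L_m)=E\{\operatorname{var}(L_g\mid X,A)\}\le\operatorname{var}(L_g).\qquad\square$$

### S2. Proof of (1) and Lemma 2

Put $u(a)=[f(a)-f\{\pi(X)\}]/h$. For a function $k\ge0$ on $\mathbb R$ and a function $V\ge0$ of $(X,A,Y)$,

$$E\left[\frac{k\{u(A)\}f'(A)}{h\,p(A\mid X)}V\right]=E\int_0^1k\{u(a)\}E(V\mid X,A=a)\,u'(a)\,da=\int k(u)E^{\pi_{hu}}(V)\,du.$$

The first equality holds because $p(a\mid X)$ cancels. The second follows from Tonelli's theorem and the substitution $u=u(a)$, which is valid for a nonnegative integrand and any one-to-one differentiable map of an open interval (Rudin, 1987, Theorem 7.26). By taking positive and negative parts, the identity extends to signed $k$ and $V$ whenever the variable on the left is integrable. The choices

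$$k=\kappa^2,\quad V=\{Y-g(X)\}^2f'(A)/p(A\mid X)\qquad\text{and}\qquad k=\kappa,\quad V=Y-g(X)$$

give the two parts of (1).

For $h\le\delta$, the first part of (1) yields $E(L^2)\le M/h$. Hence $L$ is integrable and

$$\operatorname{var}\{\hat C_g(\nu_{\pi,h})\}\le E(L^2)/n\le M/(nh).$$

For the bias, the second part of (1) and the symmetry of $\kappa$ give

$$E\{\hat C_g(\nu_{\pi,h})\}-G(0)-\frac{h^2}{2}\mu_2b=\int\kappa(u)R(hu)\,du.\tag{5}$$

For $|t|\le\delta$, Taylor's formula with Lagrange remainder shows that

$$\bigl|\{Z(t)+Z(-t)\}/2-Z(0)-Z''(0)t^2/2\bigr|\le Dt^4/24.$$

Taking expectations, $|R(t)|\le Bt^4$ for $|t|\le\delta$, where $B=E(D)/24$. If $\kappa$ has compact support, only such $t$ enter (5) once $h$ is small. Otherwise, Assumption 3 bounds each term of $R(t)$ by a constant multiple of $t^4$ for $|t|>\delta$, so the inequality holds for all $t$ with a larger $B$. In either case (5) is at most $Bh^4\int u^4|\kappa(u)|\,du$ in absolute value. $\square$

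### S3. Proof of Lemma 3

For $\kappa\in\mathcal K$ and $h\le\delta$, the first identity in § S2, with $k=\kappa$ and $V=|Y-g(X)|$, bounds $E|L|$ uniformly in $h$. Thus (1) and (5) apply, and they give sufficiency in both parts.

For necessity in (i) we use the uniform boundedness principle: a pointwise bounded family of bounded linear functionals on a Banach space is bounded in norm (Rudin, 1987, Theorem 5.8). The function $R$ is even and bounded on $[-\delta,\delta]$. On the Banach space of even integrable functions on $[-1,1]$, the functional

$$\Lambda_h(\kappa)=h^{-4}\int\kappa(u)R(hu)\,du\qquad(0<h\le\delta)$$

therefore has the finite norm $h^{-4}\operatorname{ess\,sup}_{|t|\le h}|R(t)|$. For each $\kappa\in\mathcal K$, $\Lambda_h(\kappa)$ is bounded for small $h$ by (2) and (5), and for the remaining $h$ because $R$ is bounded. Since $\mathcal K$ spans the space, the norms are at most some constant $B$. Applying this with $h=2^{-j}\delta$ to the range $h/2<|t|\le h$, for $j=0,1,\ldots$, gives $|R(t)|\le16Bt^4$ for almost every $|t|\le\delta$.

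For necessity in (ii), suppose that $S$ is essentially bounded on no neighbourhood of zero. For each $j\ge1$, the symmetric set

$$T_j=\{u\in[-1,1]:S(u/j)+S(-u/j)\ge4^j\}$$

then has Lebesgue measure $|T_j|>0$. Define $\kappa\ge0$ almost everywhere by $\kappa^2=c\sum_j2^{-j}1_{T_j}/|T_j|$. The sum is integrable on $[-1,1]$, so $c>0$ can be chosen to make $\kappa$ a square-integrable member of $\mathcal K$. At $h=1/j$, (1) and symmetry give $hE(L^2)\ge c2^{j-1}$. As $E(L)$ stays bounded, $nh\operatorname{var}\{\hat C_g(\nu_{\pi,h})\}\to\infty$ along this sequence. $\square$
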